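# Cancellation of Action Discretization Errors in Finite-Horizon Fuzzy Q-Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aim of this paper is to determine how the error of finite-horizon fuzzy Q-iteration depends on the horizon $K$ and on the resolutions $\delta_x,\delta_u$ of the state and action grids. The bound of Feng et al. [1] adds up the worst discretization error of every step. We show that the action errors can be made to cancel, so that only the linearization errors of the dynamics along an optimal trajectory add up. The new bound concerns the same algorithm under the same Lipschitz assumption, with grids that span compact boxes. For undiscounted problems whose dynamics are nonexpansive and have a Lipschitz Jacobian, it reduces the order $K^2(\delta_x+\delta_u)$ to $K^{3/2}\delta_x+K\delta_u+K^2\delta_u^2$. The rewards need only be Lipschitz. For all horizons, discount factors and Lipschitz constants, scalar examples on sufficiently large domains attain the uniform version of the bound up to an absolute constant. Finally, the cancellation is extended to dynamics with a Lipschitz Jacobian that may expand in one step but have bounded multi-step gains.**

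***Index Terms*—Action discretization, approximate dynamic programming, fuzzy Q-iteration, near-optimality, vector balancing.**

## I. Introduction

Fuzzy Q-iteration [2] solves optimal control problems by interpolating over the states and discretizing the actions. Feng, Buşoniu, Guerra and Mohammad [1] use a finite-horizon version as the baseline for learning controllers of power-assisted wheelchairs, and bound its error in their Proposition 1. For undiscounted problems with nonexpansive dynamics, that bound has order $K^2(\delta_x+\delta_u)$. To certify a fixed accuracy with $m$ inputs, it therefore requires on the order of $K^{2m}$ discrete actions.

The main contribution of this paper is a sharp analysis of the action term. The algorithm optimizes over all discrete action sequences, including those in which later rounding errors compensate for earlier ones. We construct such a sequence for any trajectory, without a controllability assumption. As a result, $O(K^m)$ actions suffice in the case above when the dynamics have a Lipschitz Jacobian. We also prove that the worst-case order $K^2\delta_u$ cannot be reduced for arbitrary Lipschitz dynamics, and we determine the worst-case order at every intermediate level of linearization error.

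The analyses in [1]-[4] propagate one-step errors and do not exploit their cancellation. In [5], [6], first-order estimates are given for finite-horizon semi-Lagrangian schemes, but the control set is not discretized in the analysis. Compensation between actions is used in sum-up rounding [7] and in the work of Sandberg on nonconvex differential inclusions [8], [9], which is the closest to ours. However, those results concern continuous-time systems or their Euler steps, which are close to the identity, and the accuracy is governed by the sampling time. Here, the transition map need not be close to the identity.

Our construction starts from the linear-algebraic rounding method of Bárány and Grinberg [10], which is related to the discrete bang-bang principle [11]. The new step is a damping argument that transfers it to nonlinear, possibly nonsmooth or expanding dynamics. For the state term, we adapt two known ideas: interpolation acts as a random transition [12], and its centered errors accumulate as a square root, see [13] and the estimate recalled in [5, Theorem 2.1].

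Section II describes the problem and the algorithm. Section III gives the bound and its tightness. Section IV treats bounded multi-step gains, and Section V concludes. All proofs are in the Appendix.

**List of symbols**

| Symbol | Meaning |
|---|---|
| $n,\ m$ | State and action dimensions |
| $K,\ H=K-k$ | Horizon, and remaining horizon at sample $k$ |
| $\xi,\ r,\ T$ | Transition function, stage reward, terminal reward |
| $L,\ L_r,\ L_T$ | Their Lipschitz constants ($L$ is $L_\xi$ in [1]) |
| $Q^*_k,\ \hat Q_k,\ \varepsilon_k$ | Optimal Q-function, its approximation, and their distance |
| $\delta_x,\ \delta_u$ | Largest diameters of the state and action cells |
| $\omega$ | Linearization error of $\xi$ |

## II. Modelling and Problem Statement

### A. Optimal Control Problem

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be compact boxes with nonempty interiors, and let $\xi:X\times U\to X$. Vector norms are Euclidean, and matrix norms are the induced ones. We fix $k\in\{0,\dots,K-1\}$ and count time from this sample. The return of a trajectory $x_{t+1}=\xi(x_t,u_t)$ is

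$$\sum_{t=0}^{H-1}\gamma^t r(x_t,u_t)+\gamma^H T(x_H),\qquad \gamma\in(0,1]. \tag{1}$$

The optimal Q-value $Q_k^*(x,u)$ is the largest return with $(x_0,u_0)=(x,u)$.

*Assumption 1 (as in [1]):* There is $L>0$ such that
$$\|\xi(x,u)-\xi(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$$
on $X\times U$. The functions $r$ and $T$ are Lipschitz in the same sense, with constants $L_r$ and $L_T$.

Optimal trajectories then exist by compactness.

### B. Finite-Horizon Fuzzy Q-Iteration

The cores $\bar x_i$ and the discrete actions $\bar u_j\in U_d$ form Cartesian grids. These need not be equidistant, but they contain the endpoints of each axis, so that their cells cover $X$ and $U$. We denote by $\delta_x,\delta_u$ the largest cell diameters. In [1], the resolutions are distances between neighboring grid points. With a common step on all axes, the two conventions differ by the factors $\sqrt n$ and $\sqrt m$. Our comparisons use diameters in both bounds.

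The membership functions $\phi_i\ge0$ are products of one-dimensional triangular functions. They satisfy

$$\sum_i\phi_i(x)=1,\qquad \sum_i\phi_i(x)\bar x_i=x,\qquad \sum_i\phi_i(x)\|\bar x_i-x\|^2\le\frac{\delta_x^2}{4}. \tag{2}$$

The inequality holds because the second moment about the mean $x$ is at most the second moment about the center of the cell.

Let $[u]$ be a discrete action nearest to $u$. The algorithm computes, backwards in time,

$$\begin{aligned}
\theta_{i,j,K-1}&=r(\bar x_i,\bar u_j)+\gamma T(\xi(\bar x_i,\bar u_j)),\\
\theta_{i,j,k}&=r(\bar x_i,\bar u_j)+\gamma\max_{w\in U_d}\hat Q_{k+1}(\xi(\bar x_i,\bar u_j),w),\quad k<K-1,\\
\hat Q_k(x,u)&=\sum_i\phi_i(x)\theta_{i,j,k},\quad\text{where }\bar u_j=[u].
\end{aligned} \tag{3}$$

Its error is $\varepsilon_k=\sup_{x,u}|\hat Q_k(x,u)-Q_k^*(x,u)|$.

### C. Linearization Error

To measure how far $\xi$ is from an affine map at the scale of the action grid, define

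$$\omega(x,u)=\min_{\|A\|,\|B\|\le L}\ \max_{x',u'}\ \|\xi(x',u')-\xi(x,u)-A(x'-x)-B(u'-u)\|, \tag{4}$$

where $(x',u')\in X\times U$ satisfies $\|x'-x\|\le(n+1)\delta_u$ and $\|u'-u\|\le\delta_u$.

This definition requires no smoothness, and $A=0$, $B=0$ always gives $\omega\le(n+2)L\delta_u$. Where $\xi$ is differentiable, its partial Jacobians have norm at most $L$. This includes boundary points, since every vector is a difference of two feasible directions. Hence $\omega(x,u)=o(\delta_u)$ at such points. If the Jacobian is $M$-Lipschitz, Taylor's formula gives

$$\omega(x,u)\le \tfrac M2\big((n+1)^2+1\big)\delta_u^2. \tag{5}$$

For affine dynamics, $\omega=0$.

## III. Near-Optimality Analysis

### A. Error Bound

We use the following weights:

$$c_t=\gamma^tL_r,\quad \sigma_t=\Big(\sum_{s=0}^tL^{2s}\Big)^{1/2}\quad(0\le t<H),\qquad c_H=\gamma^HL_T,\quad \sigma_H=L\sigma_{H-1}.$$

An error committed $s$ steps earlier is amplified by at most $L^s$. Our main result combines these gains in three ways: by their Euclidean norm for the interpolation errors, by their maximum for the action errors, and by their sum for the linearization errors.

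***Proposition 1:*** *Under Assumption 1, fix $(x,u)\in X\times U$ and a trajectory $(x_t,u_t)$ attaining $Q_k^*(x,u)$. Let $\omega_s=\omega(x_s,u_s)$ for $1\le s<H$, and for $1\le t\le H$ let*

$$D_t=\min\Big\{\delta_u\sum_{s=1}^tL^s,\ \ (n+1)\Big[\max(L,L^t)\,\delta_u+\sum_{s=1}^{t-1}L^{t-1-s}\omega_s\Big]\Big\}. \tag{6}$$

*Then $|\hat Q_k(x,u)-Q_k^*(x,u)|\le E_x+E_u$, where*

$$E_x=\frac{\delta_x}{2}\sum_{t=0}^Hc_t\sigma_t,\qquad E_u=\delta_u\sum_{t=0}^{H-1}c_t+\sum_{t=1}^Hc_tD_t. \tag{7}$$

Bounding the geometric sums gives a simpler uniform version.

***Corollary 1:*** *Under Assumption 1, let $\omega\le\eta$ on $X\times U$, and let $C=\sum_{t=0}^Hc_t\max(1,L^t)$.*

1) *If $L<1$, then* $\displaystyle \varepsilon_k\le C\Big[\frac{\delta_x}{2\sqrt{1-L^2}}+(n+2)\delta_u+\frac{(n+1)\eta}{1-L}\Big]$.

2) *If $L=1$, then* $\displaystyle \varepsilon_k\le C\Big[\frac{\sqrt H}{2}\delta_x+(n+2)\delta_u+(n+1)H\eta\Big]$.

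3) *If $L>1$, then* $\displaystyle \varepsilon_k\le C\Big[\frac{L\delta_x}{2\sqrt{L^2-1}}+(n+2)\delta_u+\frac{(n+1)\eta}{L-1}\Big]$.

If $L\le1$, Assumption 1 also holds with $L=1$, and $C\le HL_r+L_T$. For such dynamics with an $M$-Lipschitz Jacobian, (5) therefore yields

$$\varepsilon_k=O\big(H^{3/2}\delta_x+H\delta_u+H^2\delta_u^2\big), \tag{8}$$

with a constant depending only on $n,M,L_r,L_T$. A fixed accuracy is thus obtained with $\delta_x$ of order $H^{-3/2}$ and $\delta_u$ of order $H^{-1}$. For $\gamma=L=1$, the bound in [1] requires order $H^{-2}$ for both.

*Remark 1:* For $\gamma L\le1$, the bound in [1] can be written as

$$(\delta_x+\delta_u)\sum_{z=1}^H\Big[L_r\sum_{s=0}^{z-1}(\gamma L)^s+L_T(\gamma L)^z\Big].$$

The bound (7) never exceeds it. To see this, use the first entry of (6), bound each $\sigma_t$ by the corresponding sum of powers of $L$, and note that $\gamma^t\le\gamma^s$ for $s\le t$. For $\gamma L>1$, the bound in [1] contains the product of $\delta_x$ and the Lipschitz constant of the membership functions, which is at least one on every grid. In contrast, (7) tends to zero with the resolutions for all $\gamma$ and $L$.

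*Remark 2:* Proposition 1 also gives an improvement for nonsmooth dynamics, such as those with saturations. Let $L\le1$, and suppose that $\xi$ is differentiable at all but $q$ steps of the optimal trajectory. For this fixed trajectory, as $\delta_u\to0$,

$$E_u\le (HL_r+L_T)(n+2)\big(1+(n+1)q\big)\delta_u+o(\delta_u).$$

Thus, up to dimensional constants, one factor $H$ is replaced by $1+q$.

### B. Tightness of the Bound

Next, we show that the dependence on the horizon, the discount factor, the Lipschitz constants and the linearization error is the correct one. Define

$$\bar\varepsilon_k=\delta_x\sum_{t=0}^Hc_t\sigma_t+\delta_u\Big[\sum_{t=0}^{H-1}c_t+\sum_{t=1}^Hc_t\max(L,L^t)\Big]+\eta\sum_{t=1}^Hc_t\sum_{s=0}^{t-1}L^s. \tag{9}$$

***Proposition 2:*** *Let $H\ge1$, $\gamma\in(0,1]$, $L,\delta_x,\delta_u>0$, $L_r,L_T\ge0$ and $0<\eta\le L\delta_u$.*

1) *Every problem satisfying Assumption 1 and $\omega\le\eta$ has $\varepsilon_k\le(n+1)\bar\varepsilon_k$.*

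2) *There is such a problem, with $n=m=1$, smooth dynamics and equidistant grids, for which $\varepsilon_k\ge\bar\varepsilon_k/39$. The intervals $X$ and $U$ depend on the given parameters.*

Consider $\gamma=L=1$ and $L_r>0$. The choice $\eta=\delta_u$ shows that Assumption 1 alone permits an error of order $H^2\delta_u$, so a quantity such as $\omega$ is needed to improve the action term. For $\eta=M\delta_u^2/5\le\delta_u$, the examples can be taken with $M$-Lipschitz Jacobians. Therefore, none of the three terms in (8) can be reduced in order.

## IV. Extension to Bounded Multi-Step Gains

When $\gamma L>1$, Corollary 1 is exponential in the horizon, and by Proposition 2 this is unavoidable in general. However, a system may expand distances in one step without separating trajectories in the long run.

*Assumption 2:* The Jacobian of $\xi$ exists and is $M$-Lipschitz. There is $\Gamma\ge1$ such that, for every action sequence of length at most $H$, the map from the initial to the final state is $\Gamma$-Lipschitz.

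Under this assumption, the action errors still cancel, but the interpolation errors may add up.

***Proposition 3:***

1) *Under Assumptions 1 and 2, let $\kappa=(n+1)\Gamma L$ and $\beta=\frac M2(\kappa^2+1)\delta_u^2$. Then*

$$\varepsilon_k\le(HL_r+L_T)\Big[\frac{\Gamma H}{2}\delta_x+(\kappa+1)\delta_u+(n+1)\Gamma^2H\beta\Big]. \tag{10}$$

2) *The order $H^2\delta_x$ in (10) cannot be reduced. There is a fixed smooth undiscounted problem on $X=[-1,1]^3$, with $\Gamma=\sqrt3$ for all $H$, such that*
$$\varepsilon_k\ge (H-1)(H-2)h/4$$
*whenever the state grid has an even number of points per axis and a common step $h\le1/(3H)$.*

## V. Conclusion

The near-optimality bound of [1] has been sharpened without changing the algorithm. The action discretization error was split into a part that does not accumulate along a trajectory and a part governed by the linearization error of the dynamics. The resulting uniform bound has the optimal worst-case order in the horizon, the resolutions and the Lipschitz constants. We have not shown that the factor $n+1$ is optimal, and the results concern the Q-function rather than the return of the greedy policy. These questions are left for future work.

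## Appendix: Proofs

### A. Interpolation Error

For $w\in U_d$, let $Q_k^d(x,w)$ be the largest return (1) of the true system from $(x,w)$ when all actions are restricted to $U_d$.

***Lemma 1:*** *For $x\in X$ and $w\in U_d$, we have $|\hat Q_k(x,w)-Q_k^d(x,w)|\le E_x$.*

*Proof:* Consider the following *auxiliary process*, started at $Y_0=x$. At time $t$, an action $w_t\in U_d$ is chosen from the past, possibly at random. Then a core $Z_t=\bar x_i$ is drawn with probability $\phi_i(Y_t)$. The reward is $r(Z_t,w_t)$, and $Y_{t+1}=\xi(Z_t,w_t)$. The terminal reward is $T(Y_H)$. The Bellman recursion of this process is (3). Hence $\hat Q_k(x,w)$ is its largest expected return over all strategies with $w_0=w$.

Fix a strategy, and apply the same random actions to the true system: $z_0=x$, $z_{t+1}=\xi(z_t,w_t)$. Both $Y_t$ and $z_t$ are determined before $Z_t$ is drawn. By (2) and Assumption 1,

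$$\mathbb E\|Z_t-z_t\|^2\le\mathbb E\|Y_t-z_t\|^2+\delta_x^2/4,\qquad \|Y_{t+1}-z_{t+1}\|\le L\|Z_t-z_t\|.$$

Induction and the Cauchy–Schwarz inequality give $\mathbb E\|Z_t-z_t\|\le\sigma_t\delta_x/2$ for $t<H$, and $\mathbb E\|Y_H-z_H\|\le\sigma_H\delta_x/2$. The two expected returns thus differ by at most $E_x$.

Every realization of the true return is at most $Q_k^d(x,w)$, so an optimal strategy gives $\hat Q_k\le Q_k^d+E_x$. A fixed action sequence attaining $Q_k^d(x,w)$ gives $\hat Q_k\ge Q_k^d-E_x$. ∎

### B. Rounding of the Actions

The next lemma is the argument of [10], with matrices inserted between the steps.

***Lemma 2:*** *For $1\le t<H$, let $P_t$ be an $n\times n$ matrix, and let $W_t\subset\mathbb R^n$ be a finite set of diameter at most $\rho$ whose convex hull contains $0$. Suppose that $\Phi_{t,s}=P_{t-1}\cdots P_s$, with $\Phi_{t,t}=I$, has norm at most $\Gamma$ for $1\le s\le t\le H$. Then there are $v_t\in W_t$ such that the sequence*
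$$\ell_1=0,\qquad \ell_{t+1}=P_t\ell_t+v_t$$
*satisfies $\|\ell_t\|\le n\Gamma\rho$ for all $1\le t\le H$.*

*Proof:* Write $\mu(p)$ for the mean of a probability distribution $p$. For each $t=1,\dots,H$, we construct distributions $p_s^t$ on $W_s$, $1\le s<t$, with three properties:

(a) $\sum_{s<t}\Phi_{t,s+1}\,\mu(p_s^t)=0$.

(b) The support of $p_s^t$ is contained in that of $p_s^{t-1}$, for $s<t-1$.

(c) At most $n$ of the $p_s^t$ are not point masses.

For $t=1$ there is nothing to construct. Given the distributions for $t$, append a distribution on $W_t$ with mean zero. Multiplying (a) by $P_t$ shows that this tuple satisfies (a) and (b) for $t+1$.

The tuples satisfying these two conditions therefore form a nonempty compact polytope. Once the variables excluded by (b) are deleted, it is defined by nonnegativity, $t$ normalization equations and the $n$ equations in (a). A vertex thus has at most $t+n$ positive entries. Each of the $t$ distributions has at least one positive entry, so any vertex satisfies (c).

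Finally, choose $v_s$ in the support of $p_s^H$. By (b), it lies in the support of $p_s^t$ for every $t>s$. By (a),

$$\ell_t=\sum_{s<t}\Phi_{t,s+1}\big(v_s-\mu(p_s^t)\big).$$

By (c), at most $n$ terms are nonzero, and each has norm at most $\Gamma\rho$. ∎

Applying Lemma 2 directly to the linearized system is not enough, because the remainders may carry the state out of the neighborhood in (4). We prevent this by damping the deviation, and then account for the damping as a perturbation.

***Lemma 3:*** *Let $(x_t,u_t)$ be any trajectory, and define $D_t$ by (6). There are $w_t\in U_d$, with $w_0=[u_0]$ and $\|w_t-u_t\|\le\delta_u$, whose trajectory $z_t$ from $z_0=x_0$ satisfies $\|z_t-x_t\|\le D_t$ for all $1\le t\le H$.*

*Proof:* Let $\Lambda=\max(1,L)$ and $\rho=L\delta_u/\Lambda\le\delta_u$. Set $\omega_0=0$ and

$$\alpha_t=\frac{\rho}{\Lambda\rho+\omega_t}\in(0,1/\Lambda],\qquad 0\le t<H.$$

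*Step 1: Choice of the actions.* For $t\ge1$, let $A_t,B_t$ attain the minimum in (4) at $(x_t,u_t)$. Let $V_t$ be the vertex set of an action cell containing $u_t$, and define

$$P_t=\alpha_tA_t,\qquad W_t=\{\alpha_tB_t(w-u_t):w\in V_t\}.$$

Then $\|P_t\|\le1$, the diameter of $W_t$ is at most $\rho$, and its convex hull contains $0$. Lemma 2 with $\Gamma=1$ provides $w_t\in V_t$ such that

$$\ell_1=0,\qquad \ell_{t+1}=\alpha_t\big(A_t\ell_t+B_t(w_t-u_t)\big),\qquad \|\ell_t\|\le n\rho. \tag{11}$$

Together with $w_0=[u_0]$, these actions satisfy $\|w_t-u_t\|\le\delta_u$. Hence $\|z_{t+1}-x_{t+1}\|\le L(\|z_t-x_t\|+\delta_u)$, which gives the first entry of (6).

*Step 2: A damped trajectory.* Define

$$y_0=x_0,\qquad y_{t+1}=(1-\alpha_t)x_{t+1}+\alpha_t\,\xi(y_t,w_t). \tag{12}$$

These points lie in $X$ by convexity. We claim that $g_t=y_t-x_t-\ell_t$ satisfies $\|g_t\|\le\rho$ for $1\le t\le H$.

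First, $\|g_1\|\le\alpha_0L\delta_u=\rho$. If the claim holds at $t<H$, then $\|y_t-x_t\|\le(n+1)\rho\le(n+1)\delta_u$. Thus (4) applies:

$$\xi(y_t,w_t)-x_{t+1}=A_t(y_t-x_t)+B_t(w_t-u_t)+e_t,\qquad \|e_t\|\le\omega_t.$$

Multiplying by $\alpha_t$ and subtracting the recursion in (11), we obtain

$$g_{t+1}=\alpha_t(A_tg_t+e_t). \tag{13}$$

Therefore $\|g_{t+1}\|\le\alpha_t(\Lambda\rho+\omega_t)=\rho$, which proves the claim. In particular, $\|y_t-x_t\|\le(n+1)\rho$ for all $t$.

*Step 3: Removal of the damping.* By (12),

$$\xi(y_t,w_t)-y_{t+1}=(\alpha_t^{-1}-1)(y_{t+1}-x_{t+1}). \tag{14}$$

Consequently,

$$\|z_{t+1}-y_{t+1}\|\le L\|z_t-y_t\|+(n+1)\big((\Lambda-1)\rho+\omega_t\big).$$

The identity $(\Lambda-1)\sum_{s=0}^{t-1}L^s=\Lambda^t-1$ holds both for $L\le1$ and for $L>1$. Since $z_0=y_0$, it follows that

$$\|z_t-y_t\|\le(n+1)\Big[(\Lambda^t-1)\rho+\sum_{s=1}^{t-1}L^{t-1-s}\omega_s\Big].$$

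Adding $\|y_t-x_t\|\le(n+1)\rho$ and using $\Lambda^t\rho=\max(L,L^t)\delta_u$ gives the second entry of (6). ∎

### C. Proof of Proposition 1

Apply Lemma 3 to the optimal trajectory. The Lipschitz bounds on $r$ and $T$ give

$$Q_k^d(x,[u])\ge Q_k^*(x,u)-E_u.$$

In the other direction, changing only the first action of any sequence from $[u]$ to $u$ moves the state at time $t\ge1$ by at most $L^t\delta_u\le D_t$. Hence

$$Q_k^d(x,[u])\le Q_k^*(x,u)+c_0\delta_u+\sum_{t=1}^Hc_tD_t\le Q_k^*(x,u)+E_u.$$

Since $\hat Q_k(x,u)=\hat Q_k(x,[u])$, Lemma 1 completes the proof. ∎

### D. Proof of Proposition 2

Part 1 follows from (6) and (7). For Part 2, we construct four problems on common grids.

Fix smooth functions $F:\mathbb R\to[-1,1]$ and $G:\mathbb R\to[0,1]$, with $|F'|,|G'|\le1$, such that:

- $F(a)=a$ for $|a|\le1/4$, and $F(a)=0$ for $|a|\ge1$;
- $G(a)=0$ for $a\le1$, and $G(a)=1$ for $a\ge3$.

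Take a large $R\in\delta_u(\mathbb N+\frac12)$, and let $U=[-R,R]$ and $U_d=U\cap\delta_u(\mathbb Z+\frac12)$. Let $X$ be an interval containing $[-(L+4)R,(L+4)R]$ with endpoints in $\delta_x(\mathbb Z+\frac14)$. The cores are $X\cap\delta_x(\mathbb Z+\frac14)$. With $f(x)=LR\,F(x/R)$, the problems are as follows.

| Problem | $\xi(x,u)$ | $r(x,u)$ | $T(x)$ |
|---|---|---|---|
| 1 | $f(x)u/R$ | $L_r\lvert x\rvert$ | $L_T\lvert x\rvert$ |
| 2 | $f(x)+L\,G(x/R)u$ | $L_rx$ | $L_Tx$ |
| 3 | $Lu$ | $-L_r(\lvert x\rvert+\lvert u\rvert)$ | $-L_T\lvert x\rvert$ |
| 4 | $f(x)+\frac\eta4\cos^2(\pi u/\delta_u)$ | $L_rx$ | $L_Tx$ |

For large $R$, each $\xi$ maps into $X$, and both of its partial derivatives are bounded by $L$. In Problem 2 this uses that $F'$ and $G'$ are never simultaneously nonzero, and in Problem 4 it uses $\eta\le L\delta_u$. Thus Assumption 1 holds.

Apart from the cosine term, all second derivatives of the dynamics are $O(1/R)$. That term has oscillation $\eta/4$, and its second derivative is at most $\pi^2\eta/(2\delta_u^2)<5\eta/\delta_u^2$ in magnitude. Hence $\omega\le\eta$ for large $R$, taking $B=0$ in Problem 4. The statement about Jacobians after Proposition 2 also follows.

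In Problems 1, 2 and 4, the states used below are bounded independently of $R$, except for the initial state in Problem 2. We take $R$ so large that they lie in $[-R/4,R/4]$, where $f(x)=Lx$ and $G(x/R)=0$. Let $\varepsilon^{(i)}$ be the error in Problem $i$. We evaluate $\hat Q_k$ through the auxiliary process.

*Problem 1.* The origin is fixed under every action, so $Q_k^*(0,\cdot)=0$. Start at $Y_0=0$ and choose $w_t=\pm R$ by independent fair signs, so that $Y_{t+1}=\pm LZ_t$. For the moment estimates, measure states in units of $\delta_x$.

Given the past, $\zeta_t=Z_t-Y_t$ is centered and $|\zeta_t|\le1$. Its conditional variance is $\nu_t=d(1-d)\le1/4$, where $d$ is the distance from $Y_t$ to $\mathbb Z+\frac14$. For any $y$, at least one of $y$ and $-y$ is at distance at least $1/4$ from this set. Otherwise their sum $0$ would be at distance less than $1/2$ from $\mathbb Z+\frac12$. Therefore $\mathbb E\nu_t\ge3/32$ for all $t$, and

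$$\tfrac3{32}\sigma_t^2\le\mathbb EZ_t^2\le\tfrac14\sigma_t^2.$$

The conditional third and fourth absolute moments of $\zeta_t$ are at most $\nu_t$. Using $4|Y_t|\le2Y_t^2+2$, we obtain

$$\mathbb EZ_t^4\le\mathbb E\big[Y_t^4+(6Y_t^2+4|Y_t|+1)\nu_t\big]\le\mathbb EY_t^4+2\,\mathbb EY_t^2+\tfrac34.$$

This implies $\mathbb EZ_t^4\le\frac34\sigma_t^4$. The case $t=0$ is immediate. For the induction step, put $a=L^2\sigma_{t-1}^2=\sigma_t^2-1$. The right-hand side is then at most $\frac34a^2+\frac12a+\frac34\le\frac34(a+1)^2$. By Hölder's inequality,

$$\mathbb E|Z_t|\ge\frac{(\mathbb EZ_t^2)^{3/2}}{(\mathbb EZ_t^4)^{1/2}}\ge\frac{3}{32\sqrt8}\,\sigma_t\ge\frac{\sigma_t}{31}.$$

Moreover, $|Y_H|=L|Z_{H-1}|$. At least one of $\hat Q_k(0,\pm R)$ is no smaller than the expected return of this strategy. In the original units,

$$\varepsilon^{(1)}\ge\frac{\delta_x}{31}\sum_{t=0}^Hc_t\sigma_t.$$

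*Problem 2.* Start at a core $x\ge3R$ with $u=0$. The true state moves to the origin and remains there under all actions, so $Q_k^*(x,0)=L_rx$. The auxiliary process uses $w_0=[0]=\pm\delta_u/2$. Under every strategy, $\mathbb EZ_t=L^tw_0$ for $1\le t<H$, and $\mathbb EY_H=L^Hw_0$. Thus

$$\varepsilon^{(2)}\ge\frac{\delta_u}{2}\sum_{t=1}^Hc_tL^t.$$

*Problem 3.* Here $Q_k^*(0,0)=0$. Every discrete action has magnitude at least $\delta_u/2$, so $|Y_t|\ge L\delta_u/2$ for $t\ge1$. Jensen's inequality gives $\mathbb E|Z_t|\ge\mathbb E|Y_t|$. Thus

$$\varepsilon^{(3)}\ge\frac{\delta_u}{2}\Big[\sum_{t=0}^{H-1}c_t+L\sum_{t=1}^Hc_t\Big].$$

*Problem 4.* The cosine vanishes on $U_d$. The auxiliary process from the origin therefore has mean zero, and $\hat Q_k(0,0)=0$. The constant action $0$ gives the true states $x_t=\frac\eta4\sum_{s=0}^{t-1}L^s$. Thus

$$\varepsilon^{(4)}\ge\frac\eta4\sum_{t=1}^Hc_t\sum_{s=0}^{t-1}L^s.$$

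Since $\max(L,L^t)\le L+L^t$, we conclude that

$$\bar\varepsilon_k\le31\varepsilon^{(1)}+2\varepsilon^{(2)}+2\varepsilon^{(3)}+4\varepsilon^{(4)}\le39\max_i\varepsilon^{(i)}.\qquad∎$$

### E. Proof of Proposition 3

*Part 1.* Let $z_t$ be a trajectory with actions $w_t$, and let $y_t$ be any sequence in $X$. Compare successively the trajectories started from $y_s$ at the times $s=0,\dots,t$, all with these actions. Assumption 2 gives

$$\|y_t-z_t\|\le\Gamma\Big[\|y_0-z_0\|+\sum_{s<t}\|y_{s+1}-\xi(y_s,w_s)\|\Big]. \tag{15}$$

Apply (15) to each realization of $Z_0,\dots,Z_{H-1},Y_H$. Since $\mathbb E\|Z_s-Y_s\|\le\delta_x/2$, the expected deviation at each time is at most $\Gamma H\delta_x/2$. As in Lemma 1, for $w\in U_d$,

$$|\hat Q_k(x,w)-Q_k^d(x,w)|\le(HL_r+L_T)\,\Gamma H\delta_x/2.$$

For the actions, repeat the construction of Lemma 3 with

$$\rho=L\delta_u,\qquad \alpha_0=1,\qquad \alpha_t=\alpha=\frac{\rho}{\rho+\beta}\quad(t\ge1),$$

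and with $A_t,B_t$ equal to the partial Jacobians at $(x_t,u_t)$. A product of consecutive $A_t$ is the Jacobian of a multi-step map, so its norm is at most $\Gamma$. Lemma 2 therefore gives $\|\ell_t\|\le n\Gamma\rho$.

We have $\|g_1\|\le\rho$. If $\|e_s\|\le\beta$ for $1\le s<t$, then unrolling (13) gives

$$\|g_t\|\le\Gamma\Big[\alpha^{t-1}\rho+\beta\sum_{s=1}^{t-1}\alpha^s\Big]=\Gamma\rho,$$

where the equality follows from $\alpha(\rho+\beta)=\rho$. Hence $\|y_t-x_t\|\le(n+1)\Gamma\rho=\kappa\delta_u$, and for $t<H$ Taylor's formula gives $\|e_t\|\le\beta$. By induction, these bounds hold at all times.

Each defect (14) now has norm at most $(n+1)\Gamma\beta$. By (15),

$$\|z_t-x_t\|\le\kappa\delta_u+(n+1)\Gamma^2H\beta.$$

Changing only the first action from $[u]$ to $u$ moves later states by at most $\Gamma L\delta_u\le\kappa\delta_u$. The two comparisons in Appendix C then give (10).

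*Part 2.* Let $\Psi:\mathbb R\to[-1,1]$ be smooth, 1-Lipschitz and equal to the identity on $[-\frac12,\frac12]$. Take $U=[-1,1]$, $\gamma=1$ and

$$\xi(x,u)=\big(\Psi(x^{(1)}+ux^{(2)}),\ x^{(3)},\ 0\big),\qquad r(x,u)=x^{(1)},\qquad T=0.$$

One step is $\sqrt2$-Lipschitz in the state. After two or more steps, only the first coordinate can be nonzero, and its change is at most the sum of the three absolute initial changes. Thus Assumption 2 holds with $\Gamma=\sqrt3$. The origin is fixed under every action, so $Q_k^*(0,1)=0$.

Each axis has an even number of grid points, so the auxiliary process rounds a zero coordinate to $\pm h/2$. Start it at the origin with $w_0=1$. For $t\ge1$, the coordinate $Y_t^{(2)}=Z_{t-1}^{(3)}=\pm h/2$ is a grid value and is not changed by rounding. Choose $w_t$ equal to its sign, which belongs to $U_d$.

In each step, the first coordinate moves by $h/2$ under the dynamics and by at most $h$ under rounding. The argument of $\Psi$ therefore has magnitude at most $3Hh/2\le1/2$, so $\Psi$ acts as the identity throughout. It follows that $\mathbb EZ_0^{(1)}=0$ and $\mathbb EZ_t^{(1)}=(t-1)h/2$ for $1\le t<H$. Summing the rewards gives $\hat Q_k(0,1)\ge(H-1)(H-2)h/4$. ∎

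## References

[1] Feng, G., Buşoniu, L., Guerra, T.-M., & Mohammad, S. (2019). Data-efficient reinforcement learning for energy optimization of power-assisted wheelchairs. *IEEE Transactions on Industrial Electronics*, *66*(12).

[2] Buşoniu, L., Ernst, D., De Schutter, B., & Babuška, R. (2010). Approximate dynamic programming with a fuzzy parameterization. *Automatica*, *46*(5), 804-814.

[3] Bertsekas, D. P. (1975). Convergence of discretization procedures in dynamic programming. *IEEE Transactions on Automatic Control*, *20*(3), 415-419.

[4] Saldi, N., Linder, T., & Yüksel, S. (2015). Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control. *IEEE Transactions on Automatic Control*, *60*(2), 553-558.

[5] Alla, A., & Mayer, F. (2026). Linear error bounds for HJB equations in finite horizon control problems. arXiv:2602.15215.

[6] de Frutos, J., & Novo, J. (2026). Optimal bounds for numerical approximations of finite horizon problems based on dynamic programming approach. arXiv:2602.16574.

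[7] Sager, S., Bock, H. G., & Diehl, M. (2012). The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, *133*, 1-23.

[8] Sandberg, M. (2008). Convergence of the forward Euler method for nonconvex differential inclusions. *SIAM Journal on Numerical Analysis*, *47*(1), 308-320.

[9] Sandberg, M. (2009). The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one. arXiv:0901.4811.

[10] Bárány, I., & Grinberg, V. S. (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, *41*, 1-9.

[11] Artstein, Z. (1980). Discrete and continuous bang-bang and facial spaces or: Look for the extreme points. *SIAM Review*, *22*(2), 172-185.

[12] Gordon, G. J. (1995). Stable function approximation in dynamic programming. In *International Conference on Machine Learning* (pp. 261-268).

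[13] Delarue, F., & Lagoutière, F. (2011). Probabilistic analysis of the upwind scheme for transport equations. *Archive for Rational Mechanics and Analysis*, *199*, 229-268.
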